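# The exponent 4/7: how far a radius rule can improve exact-step nonmonotone trust-region methods on badly scaled nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amini, Esmaeili and Kimiaei combined a nonmonotone acceptance test with an adaptive trust-region radius, partly to speed up progress in narrow curved valleys. We determine how much such a combination can gain. The systems considered are smooth and well conditioned once their equations are divided by unknown factors between $1$ and $K$. The initial residual is at most one, the tolerance is fixed, and the Euclidean trust-region subproblems are solved exactly. For every fixed memory, their algorithm needs $\Theta(K^{2/3})$ iterations in the worst case, as does the best monotone method. For every fixed memory $N\ge1$, the best possible order is $\Theta(K^{4/7})$. A radius rule that uses no problem constants attains this order, and on an explicit system of five equations no sequence of radii does better. With unbounded memory the order is $\Theta(K^{1/2})$, and the memory must grow as a power of $K$ to reach it.

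**Keywords:** Nonlinear equations; Trust-region framework; Adaptive radius; Nonmonotone technique; Lower bounds.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$. We are concerned with the system

$$F(x)=0, \tag{1}$$

and with its merit function $f(x):=\frac12\|F(x)\|^2$, where the norm is Euclidean. Write $F_k,J_k,f_k$ for the values at an iterate $x_k$. A trust-region method chooses a radius $\Delta_k>0$ and computes the solution $d_k$ of

$$\min\ \tfrac12\|F_k+J_kd\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2}$$

The predicted reduction is $P_k:=f_k-\frac12\|F_k+J_kd_k\|^2$. Given $\mu\in(0,1)$ and a memory $N$, the step is accepted if

$$f(x_k+d_k)\le V_k-\mu P_k,\qquad V_k:=\max\{f_j:\ \max(0,k-N)\le j\le k\}. \tag{3}$$

For $N=0$ this is the monotone test. The reference value $V_k$ is due to Grippo, Lampariello and Lucidi [9], and Deng, Xiao and Zhou [4] brought it to trust regions.

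Amini, Esmaeili and Kimiaei [1], building on [6], use the reference value in the radius as well. Their algorithm NATR takes

$$\Delta_k=c^{p_k}\sqrt{2V_k}, \tag{4}$$

where $c\in(0,1)$ and $p_k\ge0$ is the least integer for which (3) holds. They give global and quadratic convergence theorems. They also report better numerical performance than with the radius $c^{p_k}\|F_k\|^\delta$ of Zhang and Wang [16] or the radius $c^{p_k}M\|F_k\|$ of Fan and Pan [7]. Their thesis is that a suitable radius and a nonmonotone test together lower the cost, and narrow curved valleys are their main reason for the test. We ask how large this saving can be when the radius is chosen as well as possible.

Such valleys appear when some equations are up to $K$ times larger than others. On a two-variable system of this kind, Brooks [2] measured a cost of about $K^{0.660}$ for a Levenberg–Marquardt method, although his heuristic based on the width of the valley predicted $K^{1/2}$. Transtrum and Sethna [14] found experimentally that uphill steps can help considerably.

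The theoretical results that we know do not answer the question. Nesterov's bound [12] for the global phase of a modified Gauss–Newton method is $O(K)$ in our setting. The lower bounds of Yudin and Gasnikov [15] are built from a single equation, where relative scaling plays no part. Jarre [10] gave a lower bound for descent paths in a particular valley as the dimension grows. Jiang et al. [11] bound the cost of not knowing the problem constants, for two classes of radius updates.

**Contribution.** We work with the class defined by (A1) and (A2) below, exact solutions of (2), and a fixed tolerance. The worst-case numbers of iterations have the following orders as $K\to\infty$.

| Memory | Radius | Iterations |
|---|---|---|
| any fixed finite $N$ | rule (4) | $\Theta(K^{2/3})$ |
| $N=0$ | best possible | $\Theta(K^{2/3})$ |
| any fixed finite $N\ge1$ | best possible | $\Theta(K^{4/7})$ |
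| $N=\infty$ | best possible | $\Theta(K^{1/2})$ |

The third row is the main result. Its upper bound holds in every dimension and costs $O(\log K)$ subproblems per iteration. Its lower bound holds even if the radii are chosen with complete knowledge of $F$ and rejected trials are free. The exponent $4/7$ cannot be seen on Rosenbrock's system, which our radius rule solves in $O(K^{1/2})$ iterations with $N=1$. The hard system has a third scale, $K^{3/7}$, between $1$ and $K$.

**Organization.** Section 2 states the assumptions and describes the new radius rule. Section 3 proves the upper bounds. Section 4 constructs the examples and proves the lower bounds. Section 5 discusses the scope of the results.

## 2 Motivation and algorithmic structure

We first explain the exponents informally. Suppose that the reference value lies a height $g$ above the floor of the valley. A step of length $\Delta$ along the floor can raise $f$ by about $K^2\Delta^4$, so steps of length about $(g/K^2)^{1/4}$ are accepted. Under rule (4), the gap $g$ can remain as small as the progress of the last few steps. Then $g\approx\Delta$ and $\Delta\approx K^{-2/3}$.

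A better rule keeps the reference value high while the floor descends. It takes a step that only just passes (3), and then returns to the floor by a step of length about $\Delta^2$. The return has an error of about $K^2\Delta^8$, which is smaller than the progress $\Delta$ when $\Delta\le K^{-2/7}$. Thus the gap is lost only after an advance of order $K^{-2/7}$. This suggests $g\approx K^{-2/7}$ and $\Delta\approx K^{-4/7}$.

Let $K\ge2$ and $B\ge1$, and put $L(x_0):=\{x:f(x)\le f(x_0)\}$. The class $\mathcal P(K,B)$ consists of the pairs $(F,x_0)$, in any dimension, with the following properties.

**(A1)** $\|F(x_0)\|\le1$, and $F=D\Phi$ for a diagonal matrix $D$ with diagonal entries in $[1,K]$.

**(A2)** There is a convex set $\Omega$, containing all points within distance $1$ of $L(x_0)$, such that for $x,x'\in\Omega$,

$$\|\Phi'(x)\|\le B,\qquad\|\Phi'(x)^{-1}\|\le B,\qquad\|\Phi'(x)-\Phi'(x')\|\le B\|x-x'\|.$$

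A *run with memory* $N\in\{0,1,\dots,\infty\}$ is any sequence $x_{k+1}=x_k+d_k$ in which each $d_k$ solves (2) for some radius and satisfies (3). Along a run, $V_k$ is nonincreasing and $x_k\in L(x_0)$. A method with a smaller reference value, such as a convex combination of the last $N+1$ values of $f$, also produces a run with memory $N$.

For $x\in L(x_0)$, let $d(x,\Delta)$ be the solution of (2) at $x$ with radius $\Delta$. It is unique because $J(x)$ is nonsingular.

The new algorithm works in *cycles* of two steps. At an even index $k$, put

$$\nu:=\frac{1-\mu}{3},\qquad\bar\Delta:=\min\{1,\|J_k^{-1}F_k\|\}.$$

For $0<\Delta\le\bar\Delta$, let $d=d(x_k,\Delta)$ have predicted reduction $P(\Delta)$, and define

$$z(\Delta):=x_k+d,\qquad e(\Delta):=F(z(\Delta))-F_k-J_kd,\qquad\widehat r(\Delta):=\frac{V_k-f(z(\Delta))}{P(\Delta)}.$$

If $\widehat r(\Delta)\ge\mu$, then $z=z(\Delta)$ lies in $L(x_0)$, and we set

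$$\Delta^+:=\max\{\Delta^2,\|J(z)^{-1}e(\Delta)\|\},\qquad z^+(\Delta):=z+d(z,\Delta^+).$$

Let $P^+$ be the predicted reduction of this second step. We call $\Delta$ *admissible* if

$$\widehat r(\Delta)\ge\mu,\qquad f(z^+)\le\max\{f_k,f(z)\}-\mu P^+,\qquad f(z^+)\le f_k-(1-\nu)P(\Delta). \tag{5}$$

**Algorithm 1** (Reference-preserving trust-region algorithm)

**Input:** $x_0$, $\mu\in(0,1)$, $N\in\{1,2,\dots,\infty\}$ and $\epsilon>0$. Set $k:=0$.

1. If $\|F_k\|\le\epsilon$, stop.
2. Let $\Delta$ be the first admissible number among $\bar\Delta,\bar\Delta/2,\bar\Delta/4,\dots$
3. If $\Delta<\bar\Delta$ and $\widehat r(2\Delta)<\mu$, do the following.
   - Set $a:=\Delta$ and $a':=2\Delta$.
   - While $\widehat r(a)>\mu+\nu$, let $m:=(a+a')/2$, and set $a:=m$ if $\widehat r(m)\ge\mu$ and $a':=m$ otherwise.
   - If the final $a$ is admissible, set $\Delta:=a$.
4. Set $\Delta_k:=\Delta$, $x_{k+1}:=z(\Delta)$, $x_{k+2}:=z^+(\Delta)$ and $k:=k+2$. Go to Step 1.

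**Remark 1.** By the first two conditions in (5), Algorithm 1 produces a run with memory $N$. It does not use $K$, $B$ or $D$. Its second step is in the spirit of Fletcher's second-order correction [8], and judging a step by its successor goes back to the watchdog technique [3]. Here, however, every iterate must itself pass (3). The purpose of Step 3 is to keep the reference value high.

The first lemma shows that, for an exact step, the scaling affects the change in $f$ only through the square of the linearization error.

**Lemma 1.** *Suppose that (A1) and (A2) hold and $x\in L(x_0)$. Let $d=d(x,\Delta)$ have predicted reduction $P$. Put $r=\|F(x)\|$, $\tilde F=F(x)+J(x)d$ and $e=F(x+d)-\tilde F$. Then $\|d\|=\Delta$ unless $d$ is the Newton step, and*

$$\|d\|\le Br,\qquad P\ge\frac{r\|d\|}{2B}, \tag{6}$$

$$P\ge\tfrac12\|J(x)d\|^2+\|D\tilde F\|\,\|d\|/B. \tag{7}$$

*If $\|d\|\le1$, then $\|D^{-1}e\|\le\frac12B\|d\|^2$ and*

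$$f(x+d)\le f(x)-\left(1-\tfrac12B^2\|d\|\right)P+\tfrac12\|e\|^2,\qquad\tfrac12\|e\|^2\le\tfrac18B^2K^2\|d\|^4. \tag{8}$$

*Proof.* We may assume $r>0$. Write $J=J(x)$. Since $\|J^{-1}\|\le B$, the Newton step $d_*$ has norm at most $Br$. Strict convexity gives $\|d\|=\min\{\Delta,\|d_*\|\}$. Comparing $d$ with $td_*$, where $t=\|d\|/\|d_*\|$, gives $P\ge\frac12r^2t$. This proves (6).

The optimality conditions for (2) give $J^T\tilde F=-\lambda d$ with $\lambda\ge0$ (see [13, Chapter 4]). Hence

$$P=\tfrac12\|Jd\|^2+\lambda\|d\|^2,\qquad\lambda\|d\|=\|\Phi'(x)^TD\tilde F\|\ge\|D\tilde F\|/B,$$

which proves (7).

Finally, $D^{-1}e$ is the linearization error of $\Phi$, so its norm is at most $\frac12B\|d\|^2$. By (7),

$$|\tilde F^Te|\le\|D\tilde F\|\,\|D^{-1}e\|\le\tfrac12B^2\|d\|P.$$

Expanding $f(x+d)=\frac12\|\tilde F+e\|^2$ gives (8). □

Define

$$c_0:=\nu B^{-5},\qquad\Gamma(r):=c_0\min\{r,(r/K^2)^{1/7}\}.$$

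**Lemma 2.** *Suppose that (A1) and (A2) hold, $x_k$ is an iterate of a run, and $r=\|F_k\|>0$.*

*(a) A solution $d$ of (2) with $\|d\|\le c_0(r/K^2)^{1/3}$ passes (3), even for $N=0$.*

*(b) If $\Delta\le\min\{\bar\Delta,\Gamma(r)\}$ and $\widehat r(\Delta)\ge\mu$, then $\Delta$ is admissible.*

*(c) If $\Delta\le\min\{\bar\Delta,c_0\}$ and $\widehat r(\Delta)\le\mu+\nu$, then $\frac18B^2K^2\Delta^4\ge V_k-f_k+\nu P(\Delta)$.*

*(d) If $r\le c_0/K$, then $\bar\Delta$ is admissible and both of its steps are Newton steps.*

*Proof.* (a) We have $\frac12B^2\|d\|\le\nu$. By (6), $\frac18B^2K^2\|d\|^4\le\frac14B^3c_0^3P\le\nu P$. Thus (8) gives $f(x_k+d)\le f_k-(1-2\nu)P$, and $1-2\nu>\mu$.

(b) By Lemma 1, $\|J(z)^{-1}e\|=\|\Phi'(z)^{-1}D^{-1}e\|\le\frac12B^2\Delta^2$. Hence $\Delta^+\le B^2\Delta^2\le1$.

The step $-J(z)^{-1}e$ is feasible for the second subproblem, and its linearized residual is $F(z)-e=F_k+J_kd$. The optimal value $m^+:=f(z)-P^+$ therefore satisfies $m^+\le f_k-P$. Apply (8) at $z$, and use $P^+\le\frac12$ and $r\Delta\le2BP$. This gives

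$$f(z^+)-m^+\le\tfrac14B^4\Delta^2+\tfrac18B^{10}K^2\Delta^8\le\left(\tfrac14B^4c_0+\tfrac18B^{10}c_0^7\right)r\Delta\le\nu P.$$

The third condition in (5) follows. The second follows too, because $\max\{f_k,f(z)\}-m^+\ge\max\{P,P^+\}$ and $1-\nu>\mu$.

(c) By (8),

$$V_k-(\mu+\nu)P\le f(z)\le f_k-(1-\nu)P+\tfrac18B^2K^2\Delta^4.$$

Since $1-\mu-2\nu=\nu$, this is the assertion.

(d) The Newton step has norm at most $Br\le1$, so it is the step for $\bar\Delta$. Then $P=f_k$, $F(z)=e$, and

$$\|F(z)\|\le\tfrac12KB^3r^2\le\nu r. \tag{9}$$

Since $\Delta^+\ge\|J(z)^{-1}F(z)\|$, the second step is also a Newton step. Thus $P^+=f(z)$ and $\|F(z^+)\|\le\nu\|F(z)\|$. These estimates imply (5). □

In the next lemma and in the proof of Theorem 4, constants implied by $O$, $\lesssim$ and $\gtrsim$ depend only on $B$ and $\mu$.

**Lemma 3.** *Suppose that (A1) and (A2) hold. Then every cycle of Algorithm 1 is well defined and uses $O(\log K)$ subproblems and evaluations of $F$ and $J$.*

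*Proof.* By Lemma 2(d), we may assume $\|F_k\|>c_0/K$. Parts (a) and (b) then show that every $\Delta\le\min\{\bar\Delta,c_0^2/K\}$ is admissible. So Step 2 makes $O(\log K)$ trials.

If the bisection is entered, then $a\ge c_0^2/(2K)$ throughout, and (6) gives $P(a)\gtrsim K^{-2}$. Suppose that it has not stopped, so that $\widehat r(a)>\mu+\nu$ and $\widehat r(a')<\mu$. Write $a'=(1+t)a$. Convexity of the model gives $P(a')\le(1+t)P(a)$, and therefore

$$f(z(a'))-f(z(a))>(\nu-t)P(a). \tag{10}$$

The step for $a$ is feasible for the radius $a'$. Optimality of the step for $a'$ thus gives

$$\tfrac12\|J_k(z(a')-z(a))\|^2\le P(a')-P(a)\le t/2.$$

Hence $\|F(z(a'))-F(z(a))\|\le KB^2\sqrt t$. Since $\|F(z(a))\|\le1$, the left side of (10) is at most $KB^2\sqrt t+\frac12K^2B^4t$. It follows that $t\gtrsim K^{-6}$. After $j$ bisections $t\le2^{-j}$, so $j=O(\log K)$. □

## 3 Convergence theory

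We now bound the costs of Algorithm 1 and of NATR. Negative powers of $N$ are read as zero when $N=\infty$.

**Theorem 4.** *Suppose that (A1) and (A2) hold, $1\le N\le\infty$ and $0<\epsilon\le\frac12$. Then Algorithm 1 stops after at most*

$$C\left(K^{1/2}+K^{4/7}N^{-1/4}+\log_2\log_2(1/\epsilon)\right)$$

*iterations, where $C$ depends only on $B$ and $\mu$. With $\epsilon=0$, it either stops at a solution of (1) or converges to one q-quadratically.*

*Proof.* By (5), $f_{k+2}\le f_k-(1-\nu)P_k$ for even $k$. Fix $R\in\{1,\frac12,\frac14,\dots\}$ with $R>c_0/K$. The cycles that start with $R/2<\|F_k\|\le R$ are consecutive, and their first steps satisfy

$$\sum P_k\le R^2. \tag{11}$$

Call such a cycle *long* if $\Delta_k\ge\min\{\bar\Delta,\frac12\Gamma(\|F_k\|)\}$, and *short* otherwise.

In a long cycle, either the first step is the Newton step or $\Delta_k\gtrsim RK^{-2/7}$. In both cases $P_k\gtrsim R^2K^{-2/7}$. By (11), there are $O(K^{2/7})$ long cycles.

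In a short cycle, the radius $\Delta\le\Delta_k$ found in Step 2 satisfies $\Delta<\bar\Delta$ and $2\Delta<\Gamma(\|F_k\|)$. The radius $2\Delta$ was tried and was not admissible, so $\widehat r(2\Delta)<\mu$ by Lemma 2(b). The bisection is therefore performed, and its result is admissible by the same lemma. Thus

$$f_{k+1}\ge V_k-(\mu+\nu)P_k, \tag{12}$$

and Lemma 2(c) applies to $\Delta_k$.

Put two successive short cycles, starting at $k<k'$, in the same *group* if $k'-k-1\le N$. Different groups are separated by at least $N/2$ long cycles. The number of groups is therefore $m\lesssim1+K^{2/7}/N$. Within a group, $V_{k'}\ge f_{k+1}$ and $f_{k'}\le f_{k+2}$. Hence (5) and (12) give

$$V_{k'}-f_{k'}\ge V_k-f_k+\nu P_k.$$

Let the cycles of one group start at $k_1<\dots<k_t$, and put $S_i=P_{k_1}+\dots+P_{k_i}$, with $S_0=0$. Then $V_{k_i}-f_{k_i}\ge\nu S_{i-1}$. Lemma 2(c) gives $K^2\Delta_{k_i}^4\gtrsim S_i$, and (6) gives $P_{k_i}\gtrsim RK^{-1/2}S_i^{1/4}$. By concavity,

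$$S_i^{3/4}-S_{i-1}^{3/4}\ge\tfrac34P_{k_i}S_i^{-1/4}\gtrsim RK^{-1/2}.$$

Thus $t\lesssim K^{1/2}S_t^{3/4}/R$. Summing over the groups with Hölder's inequality and (11), the number of short cycles is

$$O\left(K^{1/2}m^{1/4}R^{1/2}\right)=O\left(R^{1/2}\left(K^{1/2}+K^{4/7}N^{-1/4}\right)\right).$$

Now sum over the $O(\log K)$ values of $R$. Since $K^{2/7}\log K\lesssim K^{1/2}$, we reach $\|F_k\|\le c_0/K$ within $O(K^{1/2}+K^{4/7}N^{-1/4})$ iterations.

From then on all steps are Newton steps. By (9), the numbers $\alpha_k=\frac12KB^3\|F_k\|$ satisfy $\alpha_k\le\frac13$ and $\alpha_{k+1}\le\alpha_k^2$. This gives the last term of the bound. The steps are summable, so the iterates converge to a zero $x_*$ of $F$. Assumption (A2) then gives $\|x_{k+1}-x_*\|\le\frac12B^2\|x_k-x_*\|^2$. □

**Theorem 5.** *Suppose that (A1) and (A2) hold, $0\le N<\infty$ and $0<\epsilon\le\frac12$. Then NATR with exact steps reaches $\|F_k\|\le\epsilon$ within $C(N+1)K^{2/3}$ iterations, where $C$ depends only on $B,\mu,c$ and $\epsilon$.*

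*Proof.* Suppose that $\|F_k\|>\epsilon$. If $p_k=0$, then $\Delta_k>\epsilon$. Otherwise Lemma 2(a) gives $\Delta_k>c\,c_0(\epsilon/K^2)^{1/3}$. Either $d_k$ is the Newton step and $P_k>\epsilon^2/2$, or (6) applies with $\|d_k\|=\Delta_k$. So $P_k\ge c'K^{-2/3}$ for some $c'=c'(B,\mu,c,\epsilon)>0$. By (3), the reference value falls by at least $\mu c'K^{-2/3}$ in every $N+1$ such iterations. Since $V_0\le\frac12$, the result follows. □

## 4 Worst-case examples

In Lemma 6 through Theorem 9 we take $B=50$. Both examples have variables $x=(u,v,\dots)$, start at $x_0=0$, and are of the form

$$F(x)=(1-u,\ \omega(x)),\qquad\omega(0)=0.$$

The first component of $\omega$ is $Y=s(v-u^2)$, and the entries of $D$ belonging to $\omega$ are at least $s$. Along any run $0\le u_k\le2$, and $\|F_k\|\le\frac12$ requires $u_k\ge\frac12$.

The height of the floor is $\phi(u):=\frac12(1-u)^2$, which is $1$-Lipschitz on $[0,2]$. Define

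$$\delta_k:=u_{k+1}-u_k,\qquad W_k:=\tfrac12\|\omega_k\|^2,\qquad G_k:=V_k-\phi(u_k)\ge W_k.$$

We call $G_k$ the *gap*. Let $\pi_k$ be $F_k+J_kd_k$ without its first component, and let $\xi_k$ be the second component of $J_kd_k$. The first component of $\pi_k$ is $Y_k+\xi_k$, and

$$Y_{k+1}=Y_k+\xi_k-s\delta_k^2,\qquad\text{so}\qquad s\delta_k^2\le\|\pi_k\|+\|\omega_{k+1}\|. \tag{13}$$

Inequality (7) gives

$$P_k\ge\tfrac12\xi_k^2+s\|\pi_k\|\,\|d_k\|/B. \tag{14}$$

The definition of $P_k$ and the test (3) give

$$P_k+\tfrac12\|\pi_k\|^2\le W_k+|\delta_k|,\qquad W_{k+1}+\mu P_k\le G_k+|\delta_k|. \tag{15}$$

**Lemma 6.** *Let $\Lambda\ge3$, $g=\Lambda s^{-2/3}$ and $h=2\Lambda^{-3/4}g$. If $G_k\le g$, then $|\delta_k|\le h\le g$ and $P_k\le2g$. Moreover, $\|\omega_k\|$, $\|\pi_k\|$ and $\|\omega_{k+1}\|$ are at most $2\sqrt g$.*

*Proof.* By (13) and (15), $s^2\delta_k^4\le8(g+|\delta_k|)$. If $|\delta_k|>g$, this gives $\Lambda^3<s^2|\delta_k|^3<16$, which is false. So $|\delta_k|\le g$ and $s^2\delta_k^4\le16g$, that is, $|\delta_k|\le h$. The other bounds follow from (15). □

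The first example is Rosenbrock's system

$$F(u,v)=\left(1-u,\ K(v-u^2)\right), \tag{16}$$

for which $s=K$. It belongs to $\mathcal P(K,50)$, with $\Omega=\{-1\le u\le3\}$. Part (a) below makes the width heuristic of [2] exact. Part (c) covers rule (4) and the radii of [7,16], however the exponents $p_k$ are selected.

**Theorem 7.** *Suppose that a run with memory $N$ on (16) reaches $\|F_T\|\le\frac12$.*

*(a) For every $N\le\infty$, we have $T\ge\sqrt{K/8}$.*

*(b) If $N=0$ and $K\ge K_0(\mu)$, then $T\ge\frac14(\mu/16)^{1/3}K^{2/3}$.*

*(c) Let $N<\infty$, $M>0$ and $c\in(0,1)$. Suppose that $\Delta_k=Mc^{p_k}\sigma_k$ for all $k$, with integers $p_k$ and $\|F_k\|\le\sigma_k\le1$. If $K\ge K_0(N,c)$, then $T\ge c'K^{2/3}(N+1)^{-1/3}$, where $c'>0$ depends only on $c$.*

*Proof.* (a) By (13), $K\delta_k^2\le2$ for every $k$, while $u_T\ge\frac12$.

(b) Take $\Lambda=(16/\mu)^{4/3}$ in Lemma 6, so that $h=\mu g/8$. Here $G_k=W_k$. Suppose that $W_k\le g<W_{k+1}$. Then (15) gives $\mu P_k<|\delta_k|\le\mu g/8$ and $W_k\ge g/2$. Hence $|\xi_k|\le\frac12\sqrt g$ and $|Y_k|\ge\sqrt g$, so $|\pi_k|\ge\frac12\sqrt g$.

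Now (14) gives $P_k\ge K\sqrt g\,|\delta_k|/(2B)\ge|\delta_k|/\mu$ for large $K$, a contradiction. So $G_k\le g$ throughout, and $T\ge1/(2h)$.

(c) Choose $u^*\in(0,\frac12]$, depending only on $c$, with $(1-u^*)/(1+2u^*)>\sqrt c$. Put $C_1=4(N+1)/(1-c^2)$. Choose $\tau=Mc^p$, with $p\in\mathbb Z$, such that $C_1\le K^2\tau^3\le C_1c^{-3}$. Let $\bar Y=K\tau^2+K^{-1/2}$, so that $\bar Y=(1+o(1))K\tau^2$. All asymptotic estimates in this proof are for fixed $N$ and $c$, and are uniform in $k$.

Assume that $u_k\le u^*$, that $|\delta_j|\le\tau$ for $j<k$, and that $|Y_j|\le\bar Y$ for $j\le k$. We prove that $|\delta_k|\le\tau$ and $|Y_{k+1}|\le\bar Y$. Induction then gives $T\ge u^*/\tau$.

The assumptions give $G_k\le\frac12\bar Y^2+N\tau=O(K^{-2/3})$, so $P_k=O(K^{-2/3})$ by Lemma 6. Since $1-u^*\le\sigma_k\le1$, one of the following two cases occurs.

i) $\Delta_k\ge(1-u^*)\tau/c$. The Newton step would have $\delta_k\ge\frac12$, which contradicts $K\delta_k^2\le2$. Also $d_k=(\delta_k,2u_k\delta_k+\xi_k/K)$ and $|\xi_k|\le1$. Thus

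$$\Delta_k=\|d_k\|\le(1+2u^*)|\delta_k|+1/K,$$

and $|\delta_k|\ge\tau/\sqrt c$ for large $K$. By (14), $|\pi_k|=O(1/K)$, so $|Y_{k+1}|=(1+o(1))K\delta_k^2$. The second inequality of (15), with $\tau^4\le c^2\delta_k^4$, now yields

$$(1-c^2-o(1))K^2|\delta_k|^3\le2(N+1).$$

This contradicts the choice of $C_1$.

ii) $\Delta_k\le\tau$. Then $|\delta_k|\le\tau$. If $|\pi_k|\le K^{-1/2}$, then $|Y_{k+1}|\le\bar Y$ by (13). Otherwise (14) gives $P_k\ge K^{1/2}\|d_k\|/B$. Using (8) with $\|e\|=K\delta_k^2$, we obtain for large $K$

$$W_{k+1}-W_k\le|\delta_k|-\tfrac12P_k+\tfrac12K^2\delta_k^4\le(1+C_1c^{-3})\|d_k\|-\tfrac12P_k<0.$$

Again $|Y_{k+1}|\le\bar Y$. □

**Remark 2.** On (16), every accepted step has norm $O(K^{-1/2})$. Consider a long cycle in the proof of Theorem 4, where $r=\|F_k\|>c_0/(2K)$. Since $(r/K^2)^{1/7}\gtrsim K^{-3/7}$, for large $K$ either its first step is the Newton step or $\Gamma(r)=c_0r$. In both cases $P_k\gtrsim R^2$, so there are $O(1)$ groups for each $R$. Algorithm 1 therefore solves (16) to fixed accuracy in $O(K^{1/2})$ iterations, even with $N=1$.

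The second example must make every run lose its reference value repeatedly. It alternates between two kinds of zones. In a *bent zone*, an equation of weight $K$ is curved along the valley and forces short steps. In a *straight zone*, a run on the floor can renew its reference value cheaply only by climbing a wall of weight $K^{3/7}$. That wall carries a fine helical corrugation, which prevents a descent within $N$ steps.

Given a finite $N\ge0$, define

$$A=12(N+1),\qquad\theta=(128AB)^{-2},\qquad\Lambda=\left(\frac{6(N+4)}{\mu\theta}\right)^{4/3},$$

$$s=K^{3/7},\quad g=\Lambda K^{-2/7},\quad\rho=\sqrt g,\quad h=2\Lambda^{-3/4}g,\quad\ell=(N+4)h,\quad\eta=AK^{-4/7}.$$

We have $\Lambda^{1/4}\le C_\mu(N+1)$, with $C_\mu$ depending only on $\mu$. Hence there is $c_1=c_1(\mu)>0$ such that the condition

$$N+1\le c_1K^{1/14} \tag{17}$$

implies $\rho\le1/(32B^3)$. Assume (17). The definitions and the inequality $\Lambda^{3/4}\ge\frac12A(128AB)^2$ give

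$$3\ell=\mu\theta g,\quad h^2=4\rho/s,\quad16ABh\le1,\quad K\eta=As,\quad2K\eta^2\le\rho/8,\quad\eta\le1. \tag{18}$$

For $i=0,1,\dots$, the straight zones are the intervals $[2i\ell,(2i+1)\ell]$, and the bent zones are the intervals $[(2i+1)\ell,(2i+2)\ell]$. Let $q\in C^1(\mathbb R)$ satisfy $q(0)=q'(0)=0$, with $q''=2$ inside the bent zones and $q''=0$ outside them. Put

$$b(y)=\eta^2\left(\cos(y/\eta)-1,\ \sin(y/\eta)\right).$$

For $x=(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^3$ and $y=v-u^2$, the system is

$$F(x)=(1-u,\ Y,\ Z),\qquad Y=sy,\qquad Z=K\left(w-(b(y),q(u))\right). \tag{19}$$

Take $D=\operatorname{diag}(1,s,K,K,K)$ and $\Omega=\{-1\le u\le3\}$. On $\Omega$ we have $\|\nabla y\|^2\le37$, $|q'|\le6$, $\|b'\|=\eta\le1$ and $\|b''\|=1$. The matrix $\Phi'$ is triangular, and the squared Frobenius norms of $\Phi'$ and its inverse are at most $114$ and $78$. The Lipschitz constant of $\Phi'$ is at most $2+39+2$. Hence $(F,0)\in\mathcal P(K,50)$.

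In a step, $Z_{k+1}$ differs from the last three components of $\pi_k$ by the vector $(E_k,-KQ_k)$, where

$$E_k=Kb'(y_k)\xi_k/s-K\left(b(y_{k+1})-b(y_k)\right),\qquad Q_k=q(u_{k+1})-q(u_k)-q'(u_k)\delta_k.$$

The curve $b$ has speed $\eta$ and diameter $2\eta^2$. By (18),

$$\big|\,\|E_k\|-A|\xi_k|\,\big|\le\min\{\rho/8,\ A|Y_{k+1}-Y_k|\}. \tag{20}$$

If $u_k$ and $u_{k+1}$ lie in one straight zone, then $Q_k=0$. If they lie in one bent zone, then $Q_k=\delta_k^2$.

The next lemma says that a run with gap close to $g$ cannot cross a straight zone and keep its reference value.

**Lemma 8.** *Consider a run with memory $N$ on (19). Suppose that, for $k_1\le k\le k_2$, the numbers $u_k$ lie in one straight zone and $g-3\ell\le G_k\le g$. If $V_{k_1}-V_{k_2}\le3\ell$, then $|u_{k_2}-u_{k_1}|<(N+2)h$.*

*Proof.* Lemma 6 applies to each step $k\in[k_1,k_2-1]$. In particular $\|E_k\|\le4\rho$, and (20) gives

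$$|\xi_k|\le5\rho/A. \tag{21}$$

Call step $k$ *high* if $\|\pi_k\|\ge\rho/8$, and *low* otherwise. For a high step, (14) gives

$$s\|d_k\|\le8BP_k/\rho\le16B\rho. \tag{22}$$

Since $\|\nabla y\|<5$ for $0\le u\le2$, both $|\xi_k|$ and $|Y_{k+1}-Y_k|$ are at most $5s\|d_k\|$. A high step also has $s\delta_k^2\le16Bh\rho\le\rho/A$. By (13), (21) and (22), it therefore satisfies

$$|Y_{k+1}-Y_k|\le\min\{40BP_k/\rho,\ 6\rho/A\}. \tag{23}$$

Call an index $j\in[k_1,k_2]$ *top* if $f_j\ge V_{k_2}$. Since the reference value is nonincreasing, any $N+1$ consecutive indices in $[k_1,k_2]$ include a top index. If $k\ge k_1$ and $k+1$ is top, then (3) gives

$$P_k\le3\ell/\mu=\theta g. \tag{24}$$

i) *A high step that ends at a top index decreases $f$.* By (20) and (22), its linearization error $e_k$ satisfies

$$\|e_k\|\le s\delta_k^2+\|E_k\|\le(1+10A)s\|d_k\|\le88ABP_k/\rho.$$

With (24), this gives $\frac12\|e_k\|^2\le\frac14P_k$. Also $\|d_k\|\le16B\rho\le1/(2B^2)$. Hence (8) yields $f_{k+1}\le f_k-\frac12P_k$. In particular, $k$ is top as well.

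ii) *Consecutive high steps change $u$ by less than $h/2$ in total.* Let the steps $i,\dots,j-1$ be high. If $j-N>i$, choose a top index $t\in[j-N,j]$ and apply i) backwards from $t$. Since $f_i-f_t\le3\ell$, this gives

$$\sum_{k=i}^{j-N-1}P_k\le6\ell. \tag{25}$$

If $j-N\le i$, the sum is empty and (25) still holds. There are at most $N$ remaining steps, and each has $P_k\le2g$. So $\sum_{k=i}^{j-1}P_k\le2(N+1)g$. By (22) and (18),

$$\sum_{k=i}^{j-1}|\delta_k|\le16B(N+1)\rho/s=4B(N+1)h^2<h/2.$$

iii) *If step $i$ is low and $i+1$ is top, then $|Y_{i+1}|\ge\rho$.* By (14) and (24), $A|\xi_i|\le A\sqrt{2\theta}\,\rho\le\rho/4$. Thus (20) gives

$$\|Z_{i+1}\|\le\|\pi_i\|+\|E_i\|\le\rho/2.$$

Since $i+1$ is top, $W_{i+1}\ge G_{i+1}-3\ell\ge g-6\ell$. Hence $Y_{i+1}^2\ge2g-12\ell-g/4\ge g$.

iv) *In the situation of iii), all steps $t\in[i+1,k_2-1]$ are high.* Assume that the steps $i+1,\dots,t-1$ are high. Use the second bound in (23) for the last $N$ of them, or for all of them if there are fewer. Use the first bound and (25) for the others. Together with (21), this gives

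$$\|\pi_t\|\ge|Y_t|-|\xi_t|\ge\rho-\frac{240B\ell}{\rho}-\frac{6(N+1)\rho}{A}\ge\rho-\frac\rho4-\frac\rho2=\frac\rho4.$$

So step $t$ is high, and the claim follows by induction.

If there is no low step, ii) proves the lemma. Otherwise let $k$ be the first low step. Suppose that some low step has index greater than $k+N$. Then $k+N+1\le k_2$, so there is a top index $j\in[k+1,k+N+1]$. Let $i\le k+N$ be the last low step with $i<j$. By i), the index $i+1$ is top. By iv), no low step follows $i$, a contradiction.

All low steps therefore lie in $[k,k+N]$. The steps in this interval change $u$ by at most $(N+1)h$. By ii), the steps before it and the steps after it each contribute less than $h/2$. □

**Theorem 9.** *Suppose that (17) holds. If a run with memory $N$ on (19), with arbitrary radii, reaches $\|F_T\|\le\frac12$, then*

$$T\ge\frac{K^{4/7}}{32C_\mu(N+1)}.$$

*Proof.* We first define the *crossing* of a zone $[a,a+\ell]$. Suppose that $u_t\ge a+\ell$ and $|\delta_k|\le h$ for all $k<t$. Let $k_2$ be the first index with $u_{k_2}\ge a+\ell-h$, and let $k_1$ be the last earlier index with $u_{k_1}\le a+h$. Then $k_2<t$, all of $u_{k_1},\dots,u_{k_2}$ lie in the zone, and

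$$u_{k_2}-u_{k_1}\ge\ell-2h=(N+2)h\ge\ell/2. \tag{26}$$

We claim that $G_k\le g$ for all $k$. We have $G_0=0$. Suppose that $t$ is the first index with $G_t>g$. Then

$$3\ell\le g<G_t\le\tfrac12-\phi(u_t)\le u_t,$$

so $[u_t-3\ell,u_t]$ contains a straight zone. By Lemma 6, this zone has a crossing with $k_1<k_2<t$. For $k_1\le k\le k_2$,

$$g\ge G_k\ge V_t-\phi(u_k)\ge G_t-3\ell>g-3\ell.$$

Moreover,

$$V_{k_1}\le g+\phi(u_t)+3\ell<V_t+3\ell\le V_{k_2}+3\ell.$$

Lemma 8 now contradicts (26), which proves the claim.

Lemma 6 thus applies to every step. For a step within a bent zone,

$$K\delta_k^2=KQ_k\le\|\pi_k\|+\|\omega_{k+1}\|\le4\rho,$$

so $|\delta_k|\le2\Lambda^{1/4}K^{-4/7}$. The interval $[0,\frac12]$ contains $\lfloor1/(4\ell)\rfloor\ge1/(8\ell)$ bent zones. Their crossings use different steps and, by (26), advance $u$ by at least $\frac1{16}$ in total. Hence $T\ge K^{4/7}/(32\Lambda^{1/4})$. □

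**Remark 3.** Multiplying $F$ by a positive constant does not change the set of runs, and it changes only the factor $M$ in Theorem 7(c). After multiplication by $100$, both (16) and (19) satisfy all the hypotheses (H1)–(H5) of [1]. Their level sets are bounded, their Jacobians are Lipschitz and bounded on $\Omega$ with singular values at least $2$, and exact steps give the Cauchy decrease.

We can now collect the bounds. For a problem in $\mathcal P(K,B)$, consider the least number of iterations in which some run with memory $N$ reaches $\|F_k\|\le\epsilon$. Let $T^*(K,N)$ be the supremum of this number over the class.

**Theorem 10.** *Fix $B\ge50$, $\mu\in(0,1)$ and $\epsilon\in(0,\frac12]$. There is $C\ge1$, depending only on these numbers, such that for all $K\ge2$,*

$$C^{-1}K^{2/3}\le T^*(K,0)\le CK^{2/3},$$

*and, for $1\le N\le\infty$,*

$$C^{-1}\left(K^{1/2}+K^{4/7}N^{-1}\right)\le T^*(K,N)\le C\left(K^{1/2}+K^{4/7}N^{-1/4}\right).$$

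*For every fixed finite $N$ and fixed $c\in(0,1)$, the worst-case number of iterations of NATR with exact steps on $\mathcal P(K,B)$ is $\Theta(K^{2/3})$.*

*Proof.* The upper bounds are Theorems 4 and 5. The lower bounds of orders $K^{2/3}$ and $K^{1/2}$ follow from Theorem 7. Bounded values of $K$ are absorbed in the constants, since at least one iteration is needed. If (17) holds, Theorem 9 gives the term $K^{4/7}N^{-1}$. If (17) fails, that term is at most $2K^{1/2}/c_1$ and is covered by Theorem 7(a). □

## 5 Concluding remarks

On badly scaled systems, the combination proposed in [1] can lower the order of the worst-case cost, but the radius (4) does not achieve this. With exact steps, the exponent can be reduced from $2/3$ to $4/7$, and one remembered function value is enough. No radius rule and no fixed memory reduces it further. By Lemma 3, the exponent is the same, up to a logarithmic factor, when all trial subproblems are counted.

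Theorem 10 also shows that the order $K^{1/2}$ requires a memory of order at least $K^{1/14}$, and that a memory of order $K^{2/7}$ suffices. We have not determined the exact dependence on $N$ when it grows with $K$.

The lower bounds concern exact solutions of (2) under the test (3). The bounds with exponents $2/3$ and $4/7$ are not proved for the truncated conjugate-gradient steps used in the experiments of [1]. The difficulty comes from the acceptance test: the undamped Newton method solves the triangular system (19) in three steps, and affine covariant tests [5] do not depend on $D$. Finally, the constants in the construction are large, and we make no claim about practical performance for moderate $K$.
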